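# How many observations can multifold cross-validation leave out? A sharp threshold in location-scale regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leave-$m$-out criterion averages the estimative predictive loglikelihood over all splits of a sample of size $n$. We ask how small the training size $k=n-m$ can be before this average stops behaving like a modified AIC. We study location-scale regression with smooth log-concave errors, bounded continuous random covariates and $k$ at least a power of $n$. The model may be misspecified, subject to density, moment and tail conditions. If the negative log-density of the errors grows polynomially, the AIC-type approximation always holds. If it grows like $\exp(z^\alpha)$ in the right tail, there is a sharp, explicit threshold of size $n^{\alpha/(1+\alpha)+o(1)}$. The approximation holds above it, while below it a single split drives the criterion to $-\infty$ faster than any power of $n$. For variable selection in uncensored Weibull regression with a correct full model, the threshold is $1.678\ldots\times(n\log\log n/\log n)^{1/2}$. Above it, selection is consistent when $k=o(n)$. Below it, with probability tending to one, every incorrect model is preferred to every correct one, although averaging over $n^3$ random splits remains consistent.

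**Keywords:** AIC, cross-validation, Kullback-Leibler information, model selection, phase transition, Weibull regression.

## 1 Introduction

A parametric model can be assessed by fitting it to $k$ of the $n$ available observations and recording the loglikelihood of the other $m=n-k$. Multifold cross-validation averages this score over all $\binom nk$ splits. The complete average is usually regarded as the ideal criterion, and an average over randomly drawn splits as a cheaper substitute.

For $m=1$, Stone (1977) related the criterion to the AIC. Small training sets are of interest because they identify the smallest correct model. For least squares, Zhang (1993) found the equivalent penalty when $k/n$ has a positive limit, and Shao (1993) obtained consistent selection when $k\to\infty$ and $k/n\to0$. Related results are due to Yang (2007), to Chakrabarti and Samanta (2008) for Bayesian predictive densities, and to Feng and Yu (2019) for generalized linear models. The last two papers impose regularity conditions on the collection of splits employed.

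Closest to this work is Vidoni (2015), who studies the complete average for general likelihoods with $k$ of order $n^\gamma$. For independent, identically distributed observations his expansions lead to

$$
\Psi_{CV(m)}\approx \ell(\widehat\omega)-\frac12\Big(1+\frac nk\Big)\tau, \tag{1.1}
$$

where $\tau$ is the number of parameters if the model is correct. He requires $\gamma>1/2$ for the expansion of the mean and $\gamma>2/3$ for the stochastic expansion. These restrictions serve to make Taylor remainders vanish. It is natural to ask whether there is also a real obstruction, that is, a training size below which (1.1) is false. The expansions describe a typical split, whereas the complete average also includes the worst one.

We answer this question for the location-scale regression models specified in Section 2. In these models the maximum likelihood estimator exists on every training set, and all the usual local likelihood quantities have finite moments. Even so, an obstruction appears when the negative log-density grows like $\exp(z^\alpha)$. Theorems 3.1 and 3.2 locate it, with the exact constant, and give the size of the criterion beyond it. Every exponent in $(0,1)$ is critical for some model in the class, and Weibull regression has exponent $1/2$. Section 5 shows that, when the full model is correct, the same threshold separates consistent variable selection from selection that is wrong with probability tending to one.

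The mechanism is a competition between the size of rare terms and their number. It is familiar from the random energy model of Derrida (1981) and from sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005). Here the terms are strongly dependent, and the largest is determined by an extremal problem for the maximum likelihood estimator of scale. Tail behaviour is also known to affect leave-one-out likelihood cross-validation of kernel density estimators (Hall, 1987). We know of no earlier result on the threshold described here.

## 2 Assumptions and preliminary results

### 2.1 Preliminaries

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in\mathbf R^p\times\mathbf R$, with $p\ge0$ fixed. The true conditional density of $Y$ is $g(y\mid x)$. The candidate model, which need not contain $g$, is

$$
f(y\mid x)=\frac1\sigma\exp\Big\{-\rho\Big(\frac{y-\mu-\beta^Tx}{\sigma}\Big)\Big\},
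$$

where $\rho$ is a known convex function with derivative $\psi$. As in Burridge (1981), we use parameters in which the loglikelihood is concave. Put $W=(Y,-X^T,-1)^T$, $d=p+2$ and

$$
\omega=(\theta,b^T,a)^T=(1,\beta^T,\mu)^T/\sigma\in\Omega=(0,\infty)\times\mathbf R^{p+1}.
$$

Observation $i$ then contributes $\ell_i(\omega)=\log\theta-\rho(\omega^TW_i)$.

Throughout, $S$ is a training set of size $k$ and $q$ is its complement. We write $\ell_S$, $\ell_q$ and $\ell$ for the sums of the $\ell_i$ over $S$, over $q$ and over the whole sample. The maximizers of $\ell_S$ and $\ell$ are $\widehat\omega_S$ and $\widehat\omega$. The symbols $P^*$ and $E^*$ refer to a uniform choice of $S$, with the data held fixed.

**Definition 2.1** *The leave-$m$-out statistic and its penalty are*

$$
\Psi_{CV(m)}=\binom{n-1}{m-1}^{-1}\sum_S\ell_q(\widehat\omega_S)=\frac nmE^*\{\ell_q(\widehat\omega_S)\},\qquad D_n=\ell(\widehat\omega)-\Psi_{CV(m)}.
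$$

The first quantity is statistic (2.1) of Vidoni (2015). We have $D_n=(n/m)E^*(T_S)$, where

$$
T_S=\ell_q(\widehat\omega)-\ell_q(\widehat\omega_S)=\{\ell(\widehat\omega)-\ell(\widehat\omega_S)\}+\{\ell_S(\widehat\omega_S)-\ell_S(\widehat\omega)\}\ge0. \tag{2.1}
$$

The letters $c$ and $C$ denote positive constants, not depending on $n$ or $S$, which may change from line to line. An event holds *with high probability* (w.h.p.) if its probability tends to one.

### 2.2 Basic assumptions

**(A1)** The function $\rho$ is twice continuously differentiable, with $\int e^{-\rho}=1$, $\psi(0)=0$ and $0<\rho''\le C(1+|\rho|)^C$. For $z\le0$, $\rho(z)\le C(1+|z|)^C$. Either this bound also holds for $z>0$, in which case we put $\alpha=0$, or $\log\rho(z)\sim z^\alpha$ as $z\to+\infty$ for some $\alpha>0$.

**(A2)** If $p\geq1$, $X$ has bounded support and a bounded Lebesgue density. The density $g(y\mid x)$ is continuous in $y$ and is at most $C/(1+y^2)$.

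**(A3)** All moments of $Y$ are finite. If $\alpha>0$, then also $E\exp(sY_+^\alpha)<\infty$ for every $s>0$, and $\max_{i\le n}Y_i/y_n\to1$ in probability for some constants $y_n\to\infty$.

**(A4)** For some $\gamma_0>0$, $n^{\gamma_0}\le k\le n-1$.

Normal and logistic errors have $\alpha=0$. Weibull regression, with $Y$ the logarithm of the response, has $\rho(z)=e^z-z$ and $\alpha=1$.

By (A1), $\rho\ge\rho(0)$, $\rho(z)\ge c|z|-C$, and $z\psi(z)$ is nonnegative and diverges as $|z|\to\infty$. Also $|\psi(z)|\le C|z|(1+|\rho(z)|)^C$. It follows from (A1)–(A3) that, for every $R$,

$$
H_R(W)=|W|+\sup_{\omega\in\Omega,\,|\omega|\le R}(|\rho|+|\psi|+\rho'')(\omega^TW)\quad\text{has finite moments of all orders.} \tag{2.2}
$$

For $\alpha>0$, Markov's inequality and a union bound give $y_n^\alpha=O(\log n)$.

Almost surely, any $d$ of the $W_i$ are linearly independent. Hence, once $k\ge d$, every $\ell_S$ is strictly concave and tends to $-\infty$ as $\theta\to0$ or $|\omega|\to\infty$. Every $\widehat\omega_S$ therefore exists and is unique. For the same reason, $E\{\ell_1(\omega)\}$ has a unique maximizer $\omega^*$.

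We shall use the convexity lemma (Newey and McFadden, 1994, Theorem 2.7). It states that, if concave random functions on an open convex set converge pointwise in probability to a function with a unique maximizer, then their maximizers converge in probability to that point. In particular, $\widehat\omega\to\omega^*$ in probability. Define

$$
J=-E\{\nabla^2\ell_1(\omega^*)\},\qquad K=E\{\nabla\ell_1(\omega^*)\nabla\ell_1(\omega^*)^T\},\qquad\tau=\operatorname{tr}(J^{-1}K).
$$

The matrix $J$ is positive definite and $\tau>0$. For a correct model, the information identity gives $\tau=d$.

### 2.3 Maximum likelihood estimators over all training sets

Two constants govern the worst training set. The first is the greatest height of a residual density,

$$
M=\sup_{\beta,u}g_\beta(u),\qquad g_\beta(u)=E\{g(u+\beta^TX\mid X)\}.
$$

Here $g_\beta$ is the density of $Y-\beta^TX$, and $0<M<\infty$.

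The second is the inverse scale that the model fits to the uniform distribution on $(0,1)$. Let $(\kappa,z_0)$ be the unique maximizer of $\log\theta-\int_0^1\rho(z+\theta u)\,du$ over $\theta>0$ and $z\in\mathbf R$. With $Q_0(u)=z_0+\kappa u$, the stationarity equations are

$$
\int_0^1\psi(Q_0)\,du=0,\qquad\int_0^1Q_0\,\psi(Q_0)\,du=1. \tag{2.3}
$$

Set $t_n=\kappa Mn/k$.

**Proposition 2.1** *Assume (A1)–(A4) and let $\varepsilon\in(0,1)$. There are constants $C$ and $R$ such that the following hold w.h.p.*

*(i) $|\widehat\omega_S|\le Cn/k$ for every $S$.*

*(ii) $P^*(|\widehat\omega_S|\ge t)\le t^{-(1-\varepsilon)k}$ for every $t\ge R$.*

*(iii) $\widehat\theta_S\le(1+\varepsilon)t_n$ for every $S$.*

*(iv) If $k=o(n)$, some $S$ has $\widehat\theta_S\ge(1-\varepsilon)t_n$ and $\max_{i\in S}|Y_i|\le C$.*

All proofs are in the Appendix. By (iii) and (iv), when $k=o(n)$ the smallest estimate of $\sigma$ over all training sets is asymptotic to $k/(\kappa Mn)$. It is approached by taking the observations in a thin slab around a hyperplane. Part (iii) says that no other choice does better.

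## 3 Asymptotic behaviour of the cross-validation criterion

### 3.1 Training sets with bounded estimates

We first isolate the part of the average that gives (1.1). The form of this penalty is due to Zhang (1993) and Vidoni (2015). We need it, with a relative error, for all training sizes allowed by (A4).

**Proposition 3.1** *Under (A1)–(A4), for every fixed $R>|\omega^*|$,*

$$
\frac nmE^*\big[T_S1\{|\widehat\omega_S|<R\}\big]=\frac12\Big(1+\frac nk\Big)\tau\,\{1+o_p(1)\}.
$$

By Proposition 2.1(ii), the other training sets are so rare that random sampling does not find them. Let $\Psi_{MC}$ be the average of $(n/m)\ell_q(\widehat\omega_S)$ over $N$ independent, uniformly drawn training sets.

**Corollary 3.1** *Under (A1)–(A4), if $N\ge n^3$ and $\log N=O(k)$, then*

$$
\Psi_{MC}=\ell(\widehat\omega)-\frac12\Big(1+\frac nk\Big)\tau\,\{1+o_p(1)\}.
$$

### 3.2 The complete average

Let $\alpha>0$ and take a training set with $\widehat\theta_S\approx t_n$. The largest response has standardized residual close to $y_nt_n$, so the logarithm of its loss is close to

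$$
\Lambda_n=(y_nt_n)^\alpha=(\kappa Mny_n/k)^\alpha.
$$

The logarithm of the weight of this split is close to $-k\log(n/k)$. Balancing the two suggests the following definition.

**Definition 3.1** *For $\alpha>0$, the critical training size is*

$$
k_n^*=\left\{\frac{(1+\alpha)(\kappa Mny_n)^\alpha}{\log n}\right\}^{1/(1+\alpha)}.
$$

The next two theorems are the main results of the paper.

**Theorem 3.1** *Assume (A1)–(A4). If $\alpha=0$, or if $\alpha>0$ and $\liminf k/k_n^*>1$, then*

$$
\Psi_{CV(m)}=\ell(\widehat\omega)-\frac12\Big(1+\frac nk\Big)\tau\,\{1+o_p(1)\}. \tag{3.1}
$$

**Theorem 3.2** *Assume (A1)–(A4). If $\alpha>0$ and $k=O(k_n^*)$, then*

$$
\frac{\log(1+D_n)}{\Lambda_n}=\Big\{1-\Big(\frac k{k_n^*}\Big)^{1+\alpha}\Big\}_++o_p(1). \tag{3.2}
$$

*In particular, if $\limsup k/k_n^*<1$, then $\Psi_{CV(m)}\le-n^{ck}$ w.h.p. for some $c>0$.*

The transition is abrupt. At $k\sim1.01\,k_n^*$ the penalty is $o_p(n)$, and $\Psi_{CV(m)}/n$ consistently estimates $E\{\ell_1(\omega^*)\}$. At $k\sim0.99\,k_n^*$ the penalty exceeds every power of $n$. The proof shows that, on the scale of (3.2), one split then accounts for all of it.

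## 4 Comments

No exponent $\gamma<1$ is safe for all smooth models. Given $\alpha>0$, take a smooth positive $\rho''$ equal to $1$ for $z\le0$ and to $\exp(z^\alpha)$ for $z\ge1$. Choose the integration constants so that $\psi(0)=0$ and $\int e^{-\rho}=1$. Then (A1) holds, and Section 5.1 verifies (A2) and (A3) for data generated by this model. By Theorem 3.2, (1.1) fails for $k=\lceil n^\gamma\rceil$ whenever $0<\gamma<\alpha/(1+\alpha)$. For $\alpha>2$ this includes part of the range $\gamma>2/3$ of equation (3.10) in Vidoni (2015). The regularity conditions behind such expansions must therefore restrict the likelihood far from $\omega^*$, as well as near it.

Our statements are in probability, and for $\alpha>0$ this is unavoidable. The Kullback-Leibler risk of the estimative density is then infinite at every sample size, as shown at the end of the Appendix. An infinite risk does not by itself make cross-validation fail, since it is present on both sides of the threshold. The threshold is where the subsets of a single sample begin to reveal it.

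The failure also differs from non-existence of the estimator. In binary regression, deleting a suitable set of observations separates the data (Christmann and Rousseeuw, 2001), and the corresponding fit is undefined. Here every fit exists and is unique, and every term of the average is finite.

When $k/k_n^*\to1$, Theorem 3.2 gives only $\log(1+D_n)=o_p(\Lambda_n)$ and does not decide whether (3.1) holds. Censored responses and discrete covariates are not covered. Finally, the thresholds below contain iterated logarithms, so they need not be numerically accurate for moderate $n$.

## 5 Applications

### 5.1 Variable selection in location-scale regression models

Suppose that

$$
Y=\mu_0+\beta_0^TX+\sigma_0Z. \tag{5.1}
$$

Here $X$ is as in (A2), and $Z$ is independent of $X$, with a density $e^{-\rho}$ satisfying (A1) for some $\alpha>0$. The candidate models use the same $\rho$ and are indexed by the subsets $\mathcal A\subseteq\{1,\ldots,p\}$ of covariates. Let $\mathcal A_0=\{j:\beta_{0j}\ne0\}$. Model $\mathcal A$ is *correct* if $\mathcal A\supseteq\mathcal A_0$.

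The density of $Y$ given $X_{\mathcal A}$ is a mixture of bounded translates of the density of $\sigma_0Z$, so (A2) holds for every candidate. For $z>0$, convexity gives

$$
e^{-\rho(z+1)}\le P(Z>z)\le e^{-\rho(z)}/\psi(z).
$$

Hence $\log\{-\log P(Z>z)\}\sim z^\alpha$. The left tail of $Z$ decays at least exponentially, so (A3) holds with $y_n=\sigma_0(\log\log n)^{1/\alpha}$.

Every correct model has $M=M_0=e^{-\rho(0)}/\sigma_0$. All correct models therefore share the critical size

$$
k_{0n}=\left\{(1+\alpha)\big(\kappa e^{-\rho(0)}n\big)^\alpha\,\frac{\log\log n}{\log n}\right\}^{1/(1+\alpha)},
$$

which involves neither the unknown parameters nor the distribution of $X$.

**Proposition 5.1** *Assume (5.1) with $\beta_0\ne0$, together with (A4) and $k=o(n)$. The following hold w.h.p.*

*(i) If $\liminf k/k_{0n}>1$, then $\mathcal A_0$ is the unique maximizer of $\Psi_{CV(m)}$.*

*(ii) If $\limsup k/k_{0n}<1$, every incorrect model has a larger $\Psi_{CV(m)}$ than every correct model.*

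*(iii) If $k=o(k_{0n})$, the covariates are mutually independent and $\rho$ is real analytic, the model maximizing $\Psi_{CV(m)}$ contains no element of $\mathcal A_0$.*

*(iv) Whatever the size of $k/k_{0n}$, $\mathcal A_0$ is the unique maximizer of $\Psi_{MC}$, provided that $N\ge n^3$ and $\log N=O(k)$.*

The reversal in (ii) has a simple cause. A correct model has more concentrated residuals, so it admits a thinner slab containing $k$ observations. Its worst fit is therefore more overconfident than the worst fit of an incorrect model.

### 5.2 Weibull regression models

Let $\rho(z)=e^z-z$ and $z_1=z_0+\kappa$. The first equation in (2.3) gives $e^{z_1}-e^{z_0}=\kappa$. After integration by parts, the second gives $e^{z_1}+e^{z_0}=4$. Thus $\kappa=3.830\ldots$ is the positive root of $\kappa=4\tanh(\kappa/2)$, and

$$
k_{0n}=\left(\frac{2\kappa}{e}\,\frac{n\log\log n}{\log n}\right)^{1/2},\qquad\Big(\frac{2\kappa}e\Big)^{1/2}=1.678\ldots
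$$

In the setting of Proposition 5.1, with $k=\lceil n^\gamma\rceil$ and $0<\gamma<1$, complete cross-validation is therefore consistent if and only if $\gamma\ge1/2$. The average over $n^3$ random splits is consistent for every such $\gamma$.

For a correct model, under (A4) and $\limsup k/k_{0n}<1$, formula (3.2) becomes

$$
\log(1+D_n)=\Big(\frac{\kappa n\log\log n}{ek}-\frac k2\log n\Big)\{1+o_p(1)\}.
$$

## A Appendix

Assumptions (A1)–(A4) are in force. For a given $S$, write $z_i=\widehat\omega_S^TW_i$, $i=1,\ldots,n$. The likelihood equations imply

$$
\sum_{i\in S}\psi(z_i)=0,\qquad\sum_{i\in S}z_i\psi(z_i)=k. \tag{A.1}
$$

**Lemma A.1** *For $\omega\in\Omega$ and a bounded interval $I$ of length $|I|$,*

$$
P(\omega^TW\in I)\le M|I|/\theta,\qquad P(|\omega^TW|\le1)\le C/|\omega|. \tag{A.2}
$$

*There are at most $n^C$ distinct sets $\{i:\omega^TW_i\in I\}$. For each $\varepsilon>0$, w.h.p. and simultaneously for all $\omega$ and $I$,*

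$$
\#\{i:\omega^TW_i\in I\}\le(1+\varepsilon)\,nP(\omega^TW\in I)+C\log n. \tag{A.3}
$$

**Proof.** The first bound follows from the definition of $M$.

Let $\pi=P(|\theta Y-b^TX-a|\le1)$ and let $B$ bound $|X|$. The first bound gives $\theta\pi\le2M$. For fixed $y$, the set of $x$ with $|x|\le B$ and $|\theta y-b^Tx-a|\le1$ has Lebesgue measure at most $C/|b|$. Integrating against $C/(1+y^2)$ gives $|b|\pi\le C$.

If $|a|\le2(1+B|b|)$, it follows that $|a|\pi\le C$. Otherwise, given $X$, the event confines $Y$ to an interval of length $2/\theta$ on which $|y|\ge|a|/(2\theta)$. On that interval $g(y\mid x)\le C/|y|\le C\theta/|a|$, so again $|a|\pi\le C$. This proves (A.2).

The sets $\{w:\omega^Tw\in I\}$ are intersections of two half-spaces. They form a Vapnik–Chervonenkis class, whose growth function satisfies $\Pi(n)\le n^C$ by Sauer's lemma. Let $P_n$ be the empirical distribution. The relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) states that, with probability at least $1-\delta$, every set $F$ in the class satisfies

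$$
P_n(F)-P(F)\le2\big[P_n(F)\{\log\Pi(2n)+\log(4/\delta)\}/n\big]^{1/2}.
$$

Taking $\delta=1/n$ and applying the arithmetic-geometric mean inequality gives (A.3). □

The next lemma supplies the sharp constant. Its proof is a comparison in the dispersive order of Bickel and Lehmann (1979).

**Lemma A.2** *For every $\lambda>\kappa$ there is $\delta>0$ with the following property. If a probability measure $\nu$ satisfies $\int\psi\,d\nu=0$ and $\int z\psi(z)\,d\nu=1$, then $\nu(I)\ge|I|/\lambda+\delta$ for some bounded interval $I$.*

**Proof.** Suppose not, and let $\nu_j$ be a counterexample for $\delta=1/j$. Since $z\psi(z)$ is nonnegative and diverges, the sequence is tight. Also $\int_{|z|>s}|\psi|\,d\nu_j\le1/s$, so $\psi$ is uniformly integrable. A weak limit point $\nu$ therefore satisfies

$$
\int\psi\,d\nu=0,\qquad\int z\psi(z)\,d\nu\le1,\qquad\nu(I)\le|I|/\lambda\ \text{ for all bounded open intervals } I.
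$$

Let $Q$ be the quantile function of $\nu$. Then $Q$, $\psi(Q)$ and $Q\psi(Q)$ are integrable, and $Q(v)-Q(u)\ge\lambda(v-u)$ for $u<v$. Thus $Q-Q_0$ is strictly increasing. Since $\psi(Q)$ and $\psi(Q_0)$ both integrate to zero, $Q-Q_0$ changes sign at some $u_0\in(0,1)$. By (2.3),

$$
\int_0^1Q\psi(Q)-1=\int_0^1(Q-Q_0)\psi(Q)+\int_0^1\{Q_0-Q_0(u_0)\}\{\psi(Q)-\psi(Q_0)\}.
$$

The first integral on the right is the covariance of two strictly increasing functions, so it is positive. In the second, both factors have the sign of $u-u_0$. The right side is therefore positive, a contradiction. □

**Proof of Proposition 2.1.** Fix $\delta\in(0,1/2]$. By (A.1), there is a constant $c_\delta$ such that every $S$ contains at least $(1-\delta)k$ indices with $|z_i|\le c_\delta$. By Lemma A.1, w.h.p.

$$
\#\{i:|\omega^TW_i|\le c_\delta\}\le C(n/|\omega|+\log n)\quad\text{for all }\omega\in\Omega. \tag{A.4}
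$$

Taking $\omega=\widehat\omega_S$ and using $\log n=o(k)$ proves (i).

For (ii), take $\delta=\varepsilon/2$. By (i) we may assume $t\le Cn/k$, so that $\log n\le Cn/t$. By (A.4), a training set with $|\widehat\omega_S|\ge t$ has at least $(1-\delta)k$ elements in one of at most $n^C$ index sets, each of size at most $C_1n/t$. Here $C_1\ge1$ is a constant. In sampling without replacement, $r$ specified draws all fall in a given set of this size with probability at most $(C_1/t)^r$. Hence, for $t\ge C_1$ and large $n$,

$$
P^*(|\widehat\omega_S|\ge t)\le n^C2^k(C_1/t)^{(1-\delta)k}\le(4C_1)^kt^{-(1-\delta)k}.
$$

This gives (ii) with $R=(4C_1)^{1/\delta}$.

For (iii), apply Lemma A.2, with $\lambda=(1+\varepsilon)\kappa$, to the empirical distribution of $(z_i)_{i\in S}$. This is allowed by (A.1). Let $\delta$ now be the constant in that lemma. Together with Lemma A.1, it shows that w.h.p. every $S$ admits an interval $I$ with

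$$
\frac{|I|}\lambda+\delta\le(1+\varepsilon)\frac{nM|I|}{k\widehat\theta_S}+\frac{C\log n}k.
$$

The last term is eventually smaller than $\delta$, so $\widehat\theta_S\le(1+\varepsilon)^2t_n$. As $\varepsilon$ is arbitrary, (iii) follows.

For (iv), choose $\beta$ and $u$ with $M'=g_\beta(u)>(1-\varepsilon)M$. Put

$$
h=\frac{(1+\varepsilon)k}{nM'}\to0,\qquad V=\frac{Y-\beta^TX-u}{h}.
$$

By (A2) and dominated convergence, $P(0<V<1)\sim hM'$. For the same reason, the law of $(V,X)$ given $0<V<1$ converges in total variation to that of a pair $(U,X')$. Here $U$ is uniform on $(0,1)$ and independent of $X'$, and $X'$ has density $g(u+\beta^Tx\mid x)/M'$ with respect to the law of $X$.

Extend the sample to an infinite sequence, and let $S$ consist of the first $k$ indices with $0<V_i<1$. The number of such indices up to $n$ is binomial with mean asymptotic to $(1+\varepsilon)k$, so $S\subseteq\{1,\ldots,n\}$ w.h.p. The responses in $S$ are bounded by a constant. The pairs $(V_i,X_i)$, $i\in S$, are independent with the conditional law above.

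Fit the model to these pairs, with $V$ as the response. By Chebyshev's inequality, the average loglikelihood converges pointwise in probability to

$$
\log\theta-E\{\rho(\theta U-b^TX'-a)\}.
$$

This function is strictly concave. By (2.3) and independence, it is stationary at $(\kappa,0,-z_0)$. The convexity lemma and the equivariance of maximum likelihood give $h\widehat\theta_S\to\kappa$ in probability. Since $\kappa/h>t_n(1-\varepsilon)/(1+\varepsilon)$ and $\varepsilon$ is arbitrary, (iv) follows. □

**Proof of Proposition 3.1.** We begin with some uniform bounds. By (2.2), $\max_iH_R(W_i)=o_p(n^{1/4})$. For every $S$,

$$
\log\widehat\theta_S-\rho(0)\ge k^{-1}\ell_S(\widehat\omega_S)\ge k^{-1}\ell_S(\omega^*)\ge\log\theta^*-\max_iH_R(W_i).
$$

Using Proposition 2.1(i) for the upper bound on $\widehat\theta_S$, we obtain w.h.p., for all $i$ and $S$,

$$
|\log\widehat\theta_S|\le n^{1/4},\qquad|\ell_i(\widehat\omega)|\le n^{1/4},\qquad|\ell_i(\widehat\omega_S)|\,1\{|\widehat\omega_S|<R\}\le n^{1/4}. \tag{A.5}
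$$

Next put $v=m/\{k(n-1)\}\le1/k$. For vectors $\xi_1,\ldots,\xi_n$ of fixed dimension with mean $\bar\xi$, and for $r\ge2$,

$$
E^*\Big|\frac1k\sum_{i\in S}\xi_i-\bar\xi\Big|^r\le C_rv^{r/2}\,\frac1n\sum_{i=1}^n|\xi_i|^r. \tag{A.6}
$$

To see this, note that the centred sums over $S$ and over $q$ differ only in sign, and that $\min(k,m)\le2k^2v$. The mean of a convex function of a sum sampled without replacement is at most its mean under sampling with replacement (Hoeffding, 1963, Theorem 4). The Marcinkiewicz–Zygmund inequality, applied coordinatewise to the shorter sum, then gives (A.6).

Fix $\varepsilon\in(0,1/2)$ and let $\lambda_0$ be the smallest eigenvalue of $J$. Choose a closed ball $\mathcal B\subset\Omega\cap\{|\omega|<R\}$, with centre $\omega^*$ and radius $2\delta$, so small that

$$
G_i=\sup_{\omega\in\mathcal B}\|\nabla^2\ell_i(\omega)-\nabla^2\ell_i(\omega^*)\|
$$

has mean less than $\varepsilon\lambda_0/2$. Put $s_i=\nabla\ell_i(\widehat\omega)$ and $u_S=k^{-1}\sum_{i\in S}s_i$, and note that $\sum_{i=1}^ns_i=0$. Call $S$ *regular* if $|u_S|<\delta\lambda_0/4$ and

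$$
(1-\varepsilon)J\preceq-k^{-1}\nabla^2\ell_S(\omega)\preceq(1+\varepsilon)J\quad\text{for all }\omega\in\mathcal B. \tag{A.7}
$$

W.h.p., $|\widehat\omega-\omega^*|<\delta$ and $-n^{-1}\nabla^2\ell$ obeys the bounds in (A.7). Apply (A.6) to $G_i$, $\nabla^2\ell_i(\omega^*)$ and $s_i$. By the law of large numbers, (2.2) and Markov's inequality, the proportion of irregular sets is $O_p(k^{-r/2})$ for every $r\geq2$. By (A4), it is $O_p(n^{-2})$. By (A.5), the irregular sets with $|\widehat\omega_S|<R$ contribute $O_p(n^{5/4-2})=o_p(1)$ to the quantity in the proposition.

Let $S$ be regular. On the sphere $|\omega-\widehat\omega|=\delta$,

$$
k^{-1}\{\ell_S(\omega)-\ell_S(\widehat\omega)\}\le\delta|u_S|-\lambda_0\delta^2/4<0.
$$

By concavity, $\widehat\omega_S\in\mathcal B$. Therefore $\Delta=\widehat\omega_S-\widehat\omega$ equals $\bar J^{-1}u_S$, where $\bar J$ is the average of $-k^{-1}\nabla^2\ell_S$ along the segment joining the two estimators. Expanding each difference in (2.1) about its own maximizer gives

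$$
T_S=\{1+O(\varepsilon)\}\frac{n+k}2\Delta^TJ\Delta=\{1+O(\varepsilon)\}\frac{n+k}2u_S^TJ^{-1}u_S,
$$

with absolute constants in the $O(\varepsilon)$ terms.

Now $E^*(u_Su_S^T)=vn^{-1}\sum_is_is_i^T$ exactly, and $n^{-1}\sum_is_is_i^T\to K$ in probability by the uniform law of large numbers on $\mathcal B$. Hence $E^*(u_S^TJ^{-1}u_S)=v\{\tau+o_p(1)\}$. By (A.6) with $r=4$ and the Cauchy–Schwarz inequality, removing the irregular sets changes this mean by $o_p(v)$. Finally,

$$
\frac nm\cdot\frac{n+k}2\cdot v=\frac n{n-1}\cdot\frac12\Big(1+\frac nk\Big).
$$

As $\varepsilon$ is arbitrary, the result follows. □

**Proof of Corollary 3.1.** Apply Proposition 2.1(ii) with $\varepsilon=1/2$, enlarging $R$ so that $R>|\omega^*|$ and $NR^{-k/2}\to0$. W.h.p., no sampled set has $|\widehat\omega_S|\ge R$. We may thus replace each term of $\Psi_{MC}$ by $(n/m)\ell_q(\widehat\omega_S)1\{|\widehat\omega_S|<R\}$.

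By (A.5), these terms are bounded by $n^{5/4}$. Their average therefore differs from their conditional mean by $O_p(n^{5/4}N^{-1/2})=o_p(1)$. That mean equals

$$
\ell(\widehat\omega)-\frac nmE^*\big[T_S1\{|\widehat\omega_S|<R\}\big]+O(n^{5/4}R^{-k/2}),
$$

and Proposition 3.1 applies. □

It remains to control the contribution $D_n(R)=(n/m)E^*[T_S1\{|\widehat\omega_S|\ge R\}]$ of the other training sets. By (A.5), (2.2) and Proposition 2.1(i), w.h.p. every $S$ satisfies

$$
\Big|T_S-\sum_{i\in q}\rho(z_i)\Big|\le2mn^{1/4},\qquad\max_{i\le n}|z_i|\le Cn^2. \tag{A.8}
$$

**Lemma A.3** *Let $\alpha>0$ and $\varepsilon\in(0,1/2)$. There is $R>\max(|\omega^*|,e^4)$ such that, w.h.p.,*

$$
D_n(R)\le n^C\Big[e^{-k}+1\{t_n\ge R\}\exp\{(1+\varepsilon)\Lambda_n-(1-\varepsilon)k\log t_n\}\Big].
$$

**Proof.** Take $R$ from Proposition 2.1(ii), enlarged so that it exceeds $\max(|\omega^*|,e^4)$ and $(1+1/R)^\alpha<1+\varepsilon$.

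Suppose that $t=|\widehat\omega_S|\ge R$. By parts (i) and (iii) of that proposition, $t\le C\min(t,t_n)$ and $\widehat\theta_S\le\{1+o_p(1)\}\min(t,t_n)$, uniformly in $S$. Since $X$ is bounded and $y_n\to\infty$,

$$
\max_iz_i\le\widehat\theta_S\max_iY_i+Ct\le\{1+o_p(1)\}\,y_n\min(t,t_n).
$$

The right side diverges uniformly, because $t_n\ge\kappa M$. By (A1) and (A.8),

$$
\frac nmT_S\le n^C\exp\big[\{1+o_p(1)\}\{y_n\min(t,t_n)\}^\alpha\big].
$$

Divide the range of $|\widehat\omega_S|$ above $R$ into at most $Cn$ intervals of unit length, and apply Proposition 2.1(ii) at each left endpoint. W.h.p., this gives $D_n(R)\le n^C\exp\{\sup_{t\ge R}\phi(t)\}$, where

$$
\phi(t)=(1+\varepsilon)\{y_n\min(t,t_n)\}^\alpha-(1-\varepsilon)k\log t.
$$

The function $\phi$ is convex in $\log t$ for $t\le t_n$ and decreasing for $t\ge t_n$. Its supremum is therefore attained at $R$ or, when $t_n\ge R$, possibly at $t_n$. Since $y_n^\alpha=O(\log n)$, we have $\phi(R)\le O(\log n)-2k\le-k$ for large $n$. □

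**Proof of Theorem 3.1.** By Proposition 3.1, it suffices to find $R>|\omega^*|$ with $D_n(R)=o_p(1)$. If $\alpha=0$, then (A.8) and Proposition 2.1(ii) give $D_n(R)\le n^CR^{-k/2}$ w.h.p. for a large $R$, which is enough.

Let $\alpha>0$, and put $x=k/k_n^*$ and $L=(\log n)/(1+\alpha)$. Definition 3.1 and the eventual bounds $1\le y_n^\alpha\le C\log n$ give

$$
\Lambda_n=kLx^{-1-\alpha},\qquad\log t_n=L-\log x+O(\log\log n). \tag{A.9}
$$

Eventually $x\ge x_0$ for some $x_0>1$. Choose $\varepsilon\in(0,1/2)$ with $(1+\varepsilon)x_0^{-1-\alpha}<1-\varepsilon$, and take $R$ from Lemma A.3. The second exponent in that lemma, divided by $k$, is

$$
(1+\varepsilon)Lx^{-1-\alpha}-(1-\varepsilon)\log t_n.
$$

If $x\le\log n$, this is at most $-cL+O(\log\log n)$. If $x>\log n$ and $t_n\ge R$, it is at most $2(\log n)^{-\alpha}-2$. In both cases it is eventually below $-1$. Hence $D_n(R)\le2n^Ce^{-k}$ w.h.p., and this bound tends to zero. □

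**Proof of Theorem 3.2.** Now $x$ is bounded, so $k=o(n)$ and $x^{1+\alpha}\log x$ is bounded. From (A.9),

$$
k\log t_n=\Lambda_n\{x^{1+\alpha}+o(1)\},\qquad k+\log n=o(\Lambda_n). \tag{A.10}
$$

By Proposition 3.1, $D_n-D_n(R)=O_p(n)$. Lemma A.3 and (A.10), with $\varepsilon$ arbitrary, then give the upper bound in (3.2).

For the lower bound, fix $\varepsilon\in(0,1/2)$ and take $S$ from Proposition 2.1(iv). Let $j$ index the largest response. The responses in $S$ are bounded, whereas $Y_j\to\infty$ in probability, so $j\in q$ w.h.p. By Proposition 2.1(i), w.h.p.

$$
z_j\ge\widehat\theta_SY_j-C|\widehat\omega_S|\ge(1-2\varepsilon)y_nt_n.
$$

By (A.8), $T_S\ge\rho(z_j)-Cn^{5/4}$, and so $\log T_S\ge\Lambda_n\{(1-2\varepsilon)^\alpha+o_p(1)\}$.

All terms in (2.1) are nonnegative, so $D_n\ge T_S/\binom nk$. By (A.10),

$$
\log\binom nk\le k\log(en/k)=\Lambda_n\{x^{1+\alpha}+o(1)\}.
$$

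Since $\log(1+D_n)\ge0$ and $\varepsilon$ is arbitrary, (3.2) follows. The final assertion holds because $\ell(\widehat\omega)=O_p(n)$ and $\Lambda_n\ge kL$ when $x\le1$. □

**Proof of Proposition 5.1.** For model $\mathcal A$,

$$
M_{\mathcal A}=\sup_{u,\beta}\ \sigma_0^{-1}E\exp\big[-\rho\{(u+\beta^TX_{\mathcal A}-\beta_0^TX)/\sigma_0\}\big].
$$

The expectation is continuous in $(u,\beta)$. It vanishes at infinity, by dominated convergence, because $X$ has a density. The supremum is therefore attained. As $\rho$ has its only minimum at zero, $M_{\mathcal A}\le M_0$, with equality exactly when $\mathcal A$ is correct.

*Parts (i) and (iv).* No model has a critical size larger than $k_{0n}$. Hence expansion (3.1) holds for all models, by Theorem 3.1 in case (i) and, for $\Psi_{MC}$, by Corollary 3.1 in case (iv). All penalties are then $O_p(n/k)=o_p(n)$.

For an incorrect model, $\ell(\widehat\omega)/n$ converges in probability to a limit strictly below $E\{\log g(Y\mid X)\}$, by Gibbs' inequality. Such a model loses to $\mathcal A_0$ w.h.p.

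For a correct model, the score at the true parameter is $O_p(n^{1/2})$. By the full-sample version of (A.7), $\ell(\widehat\omega)$ then exceeds the true loglikelihood by $O_p(1)$. If $\mathcal A\supsetneq\mathcal A_0$, the difference of the penalties is

$$
\frac12\Big(1+\frac nk\Big)\{|\mathcal A|-|\mathcal A_0|+o_p(1)\},
$$

which diverges. Hence $\mathcal A_0$ also beats every larger correct model w.h.p.

*Part (ii).* Put $x=k/k_{0n}$ and $\Lambda_{0n}=(\kappa M_0ny_n/k)^\alpha$. The critical sizes of the models differ only by constant factors, so Theorem 3.2 applies to each of them. Writing $D_{n,\mathcal A}$ for the penalty of model $\mathcal A$, it gives

$$
\frac{\log(1+D_{n,\mathcal A})}{\Lambda_{0n}}=\big\{(M_{\mathcal A}/M_0)^\alpha-x^{1+\alpha}\big\}_++o_p(1). \tag{A.11}
$$

If $\limsup x<1$, the leading term for a correct model eventually exceeds that for an incorrect one by at least a positive constant. W.h.p., the difference of their penalties is therefore at least $\exp(c\Lambda_{0n})-1$. This dominates the $O_p(n)$ difference of their maximized loglikelihoods.

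*Part (iii).* Suppose that $\mathcal A$ contains some $j\in\mathcal A_0$, and let $r$ be the density of $Y-\beta_{0j}X_j$. Then $M_{\mathcal A}\ge\max r$. The function $r$ is the convolution of a real analytic density with a compactly supported law, so it is real analytic and nonconstant. It thus attains its maximum only on a Lebesgue null set. Since $X_j$ has a density and is independent of $Y-\beta_{0j}X_j$,

$$
M_\emptyset=\max_uE\{r(u-\beta_{0j}X_j)\}<\max r\le M_{\mathcal A}.
$$

Apply (A.11) with $x\to0$. The argument for (ii) shows that, w.h.p., the empty model is preferred to $\mathcal A$. □

**Proof that the risk is infinite for $\alpha>0$.** Fix a sample size $k\ge d$. Define $M'$ and $V$ as in the proof of Proposition 2.1(iv), but now let $h\to0$ with $k$ fixed. With probability asymptotic to $(hM')^k$, all $k$ observations have $0<V_i<1$.

Given this event, the joint law of the $(V_i,X_i)$ converges in total variation to a law under which the maximum likelihood estimator exists almost surely. By equivariance, $\widehat\theta\ge c/h$ and $|\widehat\omega|\le C/h$ with conditional probability at least $1/2$ for small $h$.

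By (A3), $Y$ is unbounded above. For such a fit, a new observation therefore has $\widehat\omega^TW\ge1/h$ with probability at least $c$. Also $E\{\log g(Y\mid X)\}>-\infty$, since $Y$ has finite variance. The Kullback-Leibler divergence of the fit is thus at least $c\rho(1/h)-C\log(1/h)$. Divergences are nonnegative, so the risk is at least

$$
ch^k\{c\rho(1/h)-C\log(1/h)\},
$$

which diverges as $h\to0$. □
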